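# Minimax Validation Budgets for Transported Quantile Treatment Effects with Surrogate-Guided Outcome Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many primary outcomes must be validated to estimate a transported quantile treatment effect to accuracy $\varepsilon$, simultaneously over a set of quantile levels. A surrogate is recorded for every source unit and may guide validation. Its quality is described only by its Spearman correlation $1-6\sigma^2$ with the outcome. For any set of levels and small $\varepsilon$, we find the minimax budget up to absolute constants. For $k$ well-separated levels it is $\sigma^{2/3}/\varepsilon^2$ if validation ignores the surrogate, $k\sigma^{4/3}/\varepsilon^2$ for the best one-wave design, and $k^{1/3}\log(ek)\,\sigma^{4/3}/\varepsilon^2$ for two waves. Further waves do not improve the order. For a fixed interval of levels, no one-wave design beats random validation by more than a constant factor, whereas two waves reduce the budget to $\sigma\log(1/\sigma)/\varepsilon^2$. The optimal second wave is computed from rank inversions in a pilot sample and needs no outcome regression.

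## 1. Introduction

An investigator who has an early biomarker for every trial participant must often decide whose long-run outcome to retrieve. If the target is a median, it is natural to retrieve outcomes of participants with middling biomarker values. If many quantiles are to be reported, they compete for the same records. The biomarker may rank participants well in one part of the distribution and badly in another, and this cannot be seen until some outcomes have been retrieved.

We study this problem in the model of Wang (2026). Source units ($R=1$) supply covariates $X$, treatment $A$ and a surrogate $S$. Their primary outcome $Y$ is seen only if validated. Target units ($R=0$) supply $X$. The estimands are

$$\psi_a(y)=P(Y^a\le y\mid R=0),\qquad q_a=\psi_a^{-1},\qquad \Delta(\tau)=q_1(\tau)-q_0(\tau),\quad\tau\in\mathcal T .$$

Wang shows that the efficiency gain from a surrogate varies with $\tau$. That gain is computed one level at a time, under validation that ignores $S$. Yet the model allows validation to depend on $S$, and the inference is simultaneous over $\mathcal T$. This suggests our question: *when one validation sample must serve all levels in $\mathcal T$, how large must it be?*

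The answer has four parts. First, the cost of the best one-wave design is linear in the number of levels, until it reaches the cost of ignoring the surrogate. Second, with two waves the cost grows only as the cube root of the number of levels, times a logarithm. Third, no sequential design improves on this, including the logarithm. Fourth, a slightly larger budget reproduces, to first order, the one-step estimator that would be available if every outcome were validated.

The two-wave procedure is simple. It counts, for each pilot unit, the other pilot units that the surrogate and the outcome order differently. It then samples more heavily around units with large counts. When $\mathcal T$ is a fixed interval, it does not use the value of $\sigma$.

Section 2 discusses earlier work and Section 3 defines the designs. Section 4 states the results, Section 5 specializes them to equally spaced levels, and Section 6 describes their limits. All proofs appear in the appendices.

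## 2. Related Literature

**Surrogates and partially observed outcomes.** Kallus and Mao (2025) derive efficiency bounds for average effects with surrogates. Wang (2026) treats transported distributions and quantiles, and Hirata et al. (2026) treat distributional effects in one population. Prediction-powered inference also covers quantiles (Angelopoulos et al., 2023). These papers take the labeling mechanism as given. We optimize over designs and estimators jointly.

**Two-phase and multiwave designs.** Using a pilot to allocate later validation is an established idea (McIsaac and Cook, 2015; Chen and Lumley, 2020). Zrnic and Candès (2024) and Ma and Candès (2026) optimize labeling for prediction-assisted inference. The closest work is Kluger and Bates (2026). They prove asymptotic normality of multiwave M-estimators, including quantiles, and one of their sampling rules is initialized from a Spearman correlation. Their theory concerns a finite-dimensional parameter at a fixed law. To our knowledge, the minimax dependence on the set of levels, the polynomial separation between one and two waves, and the sequential lower bound given here are new.

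**Quantiles from auxiliary variables and cheap models.** Estimating a quantile through the ranks of an auxiliary variable is classical (Kuk and Mak, 1989). So is concentrating expensive evaluations near one surrogate quantile (Cannamela, Garnier and Iooss, 2008; Kohler and Tent, 2020). Han et al. (2023) construct control variates for distribution functions. The exponent $2/3$, which links mean-square error to the probability of crossing a threshold, is known in multilevel Monte Carlo (Avikainen, 2009; Haji-Ali, Spence and Teckentrup, 2022, Proposition 2.3). Our contribution concerns how the cost accumulates over levels.

**Technical tools.** The uniform component of our second wave is a defensive mixture (Hesterberg, 1995). Lemma A.1 compares inversions with displacements, in the spirit of Diaconis and Graham (1977). The lower bound uses the change of measure familiar from bandit problems (Kaufmann, Cappé and Garivier, 2016). Its logarithm has the same origin as in noisy computation (Feige et al., 1994).

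## 3. Notation, Validation Designs, and Level Sets

There are $n$ independent and identically distributed source units. The *first-phase data* are $(X_i,A_i,S_i)_{i\le n}$ and the target covariates. We write $E_r$ for expectation given $R=r$, $e_a(x)$ for the source treatment propensity, and $\omega$ for the target-to-source covariate density ratio. Inverses of distribution functions are generalized inverses, and $|E|$ is Lebesgue measure. The constants $c$, $C$ and those implicit in $\asymp$ are absolute.

**Definition 3.1 (Score and rank distance).** Let $T^a=t_a(X,S^a)$ for a known real function $t_a$, and let $F_a$ be the target distribution function of $T^a$. The rank distance is

$$\sigma_a=\big[E_0\{F_a(T^a)-\psi_a(Y^a)\}^2\big]^{1/2}.$$

For continuous marginals, the Spearman correlation of $T^a$ and $Y^a$ in the target is $1-6\sigma_a^2$.

**Definition 3.2 (Validation designs).** A design with budget $B$ reveals at most $B$ source outcomes and may be randomized. It is:

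1. *surrogate-blind* if it selects the units using only covariates and treatments;
2. *one-wave* if it selects them using only first-phase data;
3. *two-wave* if it selects two batches, the second after seeing the outcomes of the first;
4. *sequential* if each selection may use everything observed so far.

The first class corresponds to the assumption behind the gain formula in Wang (2026, Section 4.5). The second corresponds to Wang's general validation propensity $\rho_a(X,S)$.

**Definition 3.3 (Effective numbers of levels).** Fix $0<\sigma\le1/8$, put $h=\sigma^{2/3}$, and let $\mathcal T\subset[h,1-h]$ be nonempty and compact. Let $L$ be the largest number of points of $\mathcal T$ that are pairwise at least $h$ apart. Let $K$ be the largest $k$ such that $\mathcal T$ contains $k$ points pairwise at least $(\sigma^2/k)^{1/3}$ apart. Fix such points $\tau_1,\dots,\tau_K$, and set

$$w=(\sigma^2/K)^{1/3},\qquad v=Kw^2=\sigma^2/w=K^{1/3}\sigma^{4/3}.$$

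Any admissible $k$ satisfies $k(\sigma^2/k)^{1/3}\le1$. Hence $K\le1/\sigma$ and $v\le\sigma\le w\le h$. Every point of $\mathcal T$ is within $w$ of some $\tau_j$, since otherwise $K+1$ would be admissible.

## 4. Theory: Budgets, Designs, and Lower Bounds

We first state the model and the minimax budgets. We then give designs that attain them, the matching lower bounds, and the consequence for one-step estimation.

### 4.1 Model Assumptions

**Assumption 4.1 (Identification and known weights).** In the source, $(S,Y)=(S^A,Y^A)$ and $(S^a,Y^a)\perp A\mid X$. The law of $(S^a,Y^a)$ given $X$ is the same in both populations. The functions $\omega$ and $e_a>0$ are known, and $\omega/e_a\le\Lambda$ for a given $\Lambda\ge2$.

With $W_a=\omega(X)\mathbf 1(A=a)/e_a(X)$, this gives

$$E_1\{W_af(X,S,Y)\}=E_0f(X,S^a,Y^a)\tag{1}$$

for bounded $f$. Outcomes are missing at random by design. Section 4.5 allows estimated weights.

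**Assumption 4.2 (Rank accuracy and quantile regularity).** For $a=0,1$, the functions $F_a$ and $\psi_a$ are continuous and $\sigma_a\le\sigma$. Moreover, $|q_a(t)-q_a(\tau)|\le2|t-\tau|$ whenever $\tau\in\mathcal T$ and $|t-\tau|\le\sigma/2$.

The constant 2 only fixes the unit of $Y$. The score need not be on the outcome scale. A high predictive $R^2$ implies rank accuracy in the following sense.

**Lemma 4.1 (From prediction error to rank distance).** Suppose $F_a$ is continuous, $\psi_a$ is $c_\psi$-Lipschitz, and $E_0\{Y^a-\vartheta(T^a)\}^2\le s^2$ for some nondecreasing $\vartheta$. Then $\sigma_a\le2c_\psi s$.

### 4.2 Minimax Validation Budgets

**Definition 4.1 (Minimax budget).** For each class in Definition 3.2, the minimax budget is the least $B$ for which some design and estimator satisfy

$$P\Big\{\sup_{\tau\in\mathcal T}|\widehat\Delta(\tau)-\Delta(\tau)|\le\varepsilon\Big\}\ge\frac34\tag{2}$$

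for all laws and known functions $(t_a,\omega,e_a)$ obeying Assumptions 4.1 and 4.2. We denote the four budgets by $B_{\rm blind}$, $B_1$, $B_2$ and $B_{\rm seq}$.

**Theorem 4.1 (Minimax budgets).** There is an absolute constant $C_0$ such that, for $0<\varepsilon\le\sigma/16$ and $n\ge C_0\Lambda/\varepsilon^2$,

$$B_{\rm blind}\asymp\frac{\sigma^{2/3}}{\varepsilon^2},\qquad B_1\asymp\frac{L\sigma^{4/3}}{\varepsilon^2},\qquad c\,\frac{v\log(eK)}{\varepsilon^2}\le B_{\rm seq}\le B_2\le C\,\frac{(v+\varepsilon)\log(eK)}{\varepsilon^2}.$$

In particular, if also $\varepsilon\le v$, then

$$B_2\asymp B_{\rm seq}\asymp\frac{K^{1/3}\log(eK)\,\sigma^{4/3}}{\varepsilon^2}.$$

The overlap bound $\Lambda$ affects the required number of source units but none of the budgets.

The exponents have a simple interpretation. Scrambling the outcome ranks in a window of length $r$ uses about $r^3$ of the allowance $\sigma^2$. Locating a quantile in that window takes about $r^2/\varepsilon^2$ validations from it. A one-wave design must fund all $L$ places where a single window of length $h$ could lie. A pilot would find that window, so the hardest case for two waves divides the allowance among $K$ windows of length $w$. The upper bounds show that no other pattern of rank errors is harder.

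The separation comes from knowing the accuracy only on average. It disappears under a uniform bound.

**Proposition 4.1 (No separation under uniform accuracy).** Replace $\sigma_a\le\sigma$ by $|F_a(T^a)-\psi_a(Y^a)|\le\sigma$ almost surely in the target. Let $N$ be the largest number of points of $\mathcal T$ that are pairwise at least $\sigma$ apart. For $\varepsilon\le\sigma/16$ and $n\ge C_0\Lambda/\varepsilon^2$,

$$B_1\asymp B_{\rm seq}\asymp N\log(eN)\,\sigma^2/\varepsilon^2 .$$

### 4.3 Rank-Based Estimation and Sampling

The procedures run separately in each arm, so we drop the index $a$. Their guarantee holds for a fixed finite population, with randomness coming only from the design.

**Definition 4.2 (Weighted ranks).** Let the units have scores $T_i$, outcomes $Y_i$ and positive weights $p_i$ summing to one. Put $H(y)=\sum_ip_i\mathbf 1(Y_i\le y)$. Partition $(0,1]$ into consecutive right-closed intervals of lengths $p_i$, first in the lexicographic order of $(T_i,i)$ and then in that of $(Y_i,i)$. Let $V:(0,1]\to(0,1]$ translate each unit's first interval onto its second. Let $Y(u)$ be the outcome of the unit whose first interval contains $u$, and put

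$$D^2=\int_0^1\{V(u)-u\}^2du .$$

Points $u,u'$ are *discordant* if $(u-u')\{V(u)-V(u')\}<0$.

The map $V$ preserves Lebesgue measure, and $Y(u)\le y$ exactly when $V(u)\le H(y)$. Drawing a point $u$ means validating its unit. The value $V(u)$ is not observed, but one can tell whether two drawn points are discordant.

**Definition 4.3 (Estimators).** Draw $u_1,\dots,u_m$ independently from a positive density $\lambda$ on $(0,1]$. Define

$$G_T(s)=\frac1m\sum_{l=1}^m\frac{\mathbf 1(u_l\le s)}{\lambda(u_l)},\qquad G_Y(y)=\frac1m\sum_{l=1}^m\frac{\mathbf 1\{Y(u_l)\le y\}}{\lambda(u_l)},$$

$$\widehat q(\tau)=\inf\{y:G_Y(y)\ge G_T(\tau)\},\qquad\widehat H(y)=\inf\{s\in[0,1]:G_T(s)\ge G_Y(y)\}.$$

Both estimators are nondecreasing, so neither needs a grid or an isotonic correction.

**Definition 4.4 (Sampling densities).**

1. *Surrogate-blind.* Take $\lambda\equiv1$, so that unit $i$ is drawn with probability $p_i$.
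2. *One-wave.* Take $\lambda(u)\propto\{1+\operatorname{dist}(u,\mathcal T)^2/h^2\}^{-1}$.
3. *Two-wave.* First draw an independent uniform pilot $z_1,\dots,z_m$. Let $\widehat\kappa_l$ be the fraction of pilot points discordant with $z_l$. Put
$$\chi(u)=\frac1m\sum_{l=1}^m\widehat\kappa_l\,\mathbf 1(|u-z_l|\le4\widehat\kappa_l),\qquad\mathcal C=(0,1]\cap\bigcup_{j\le K}[\tau_j-3w,\tau_j+3w].$$
Then draw $u_1,\dots,u_m$ from
$$\lambda(u)=\frac13\left\{1+\frac{\mathbf 1_{\mathcal C}(u)}{|\mathcal C|}+\frac{\chi(u)}{\int_0^1\chi}\right\},\tag{3}$$
where the last ratio is replaced by 1 if $\chi\equiv0$.

**Theorem 4.2 (Finite-population guarantee).** Suppose $D\le2\sigma$, $0<\varepsilon\le\sigma/4$ and $0<\gamma<1$. There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. If $m\varepsilon^2/C_\gamma$ is at least

$$\sigma^{2/3},\qquad L\sigma^{4/3},\qquad(v+\varepsilon)\log(eK)$$

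for the three designs respectively, then with probability at least $1-\gamma$,

$$H^{-1}(\tau-\varepsilon)\le\widehat q(\tau)\le H^{-1}(\tau+\varepsilon)\quad\text{for all }\tau\in\mathcal T,\tag{4}$$

$$|\widehat H(y)-H(y)|\le\varepsilon\quad\text{whenever }\operatorname{dist}\{H(y),\mathcal T\}\le\sigma/4.\tag{5}$$

If $\mathcal T$ is an interval of positive length, the middle term of (3) may be replaced by 1, with $C_\gamma$ then depending also on $|\mathcal T|$.

In the last case the procedure has no tuning parameter. The scores in Theorem 4.2 are arbitrary numbers, so they may be fitted on a separate blind sample collected alongside the pilot.

### 4.4 Lower Bounds

**Theorem 4.3 (Lower bounds).** For every $n$ and $0<\varepsilon\le\sigma/16$,

$$B_{\rm blind}\ge\frac{\sigma^{2/3}}{1536\,\varepsilon^2},\qquad B_1\ge\frac{L\sigma^{4/3}}{1536\,\varepsilon^2},\qquad B_{\rm seq}\ge\frac{v\log(eK)}{1536\,\varepsilon^2}.$$

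These bounds already hold in a randomized trial without covariate shift, in which the score is known to be uniform, $E_0(Y^a-T^a)^2\le\sigma^2$, and the outcome densities are smooth with values in $[1/2,3/2]$ on $(0,1)$.

Thus the bounds persist with unlimited first-phase data and a score that is already on the outcome scale.

### 4.5 Recovering the Fully Validated Estimator

Let $\widehat W\ge0$ estimate $W_a$, and let $\widehat g(y,x)$ estimate $P(Y^a\le y\mid X=x)$. Write $\mathbb P_{n,r}$ for the sample mean over units with $R=r$. If every outcome is validated, the one-step estimator of Wang (2026, Definition 4.3) reduces to

$$\widehat\psi^{\rm full}(y)=\mathbb P_{n,0}\widehat g(y,X)-\mathbb P_{n,1}\{\widehat W\widehat g(y,X)\}+(\mathbb P_{n,1}\widehat W)\,H(y),$$

where $H$ uses the weights $p_i\propto\widehat W_i$. Let $\widetilde\psi$ be the same expression with $\widehat H$ in place of $H$. We take the nuisance fits as given before the draws. Any outcomes used to fit them are an additional cost.

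**Corollary 4.1 (Required validation fraction).** Let $\sigma$ and $\mathcal T$ depend on $n$, with $nv^2\to\infty$. Let $\beta$ equal $\sigma^{2/3}$, $L\sigma^{4/3}$ or $v\log(eK)$ for blind, one-wave or sequential designs respectively.

1. If (2) holds throughout the model with $\varepsilon=O(n^{-1/2})$, then $\liminf B/(n\beta)>0$.
2. Suppose $m/(n\beta)\to\infty$, $\mathbb P_{n,1}\widehat W=O_p(1)$ and $P(D\le2\sigma)\to1$. Under the corresponding design of Definition 4.4,
$$\sup\big\{|\widetilde\psi(y)-\widehat\psi^{\rm full}(y)|:\operatorname{dist}\{H(y),\mathcal T\}\le\sigma/4\big\}=o_p(n^{-1/2}).$$

On this range, $\widetilde\psi$ inherits any first-order expansion of the fully validated estimator, including an efficient one. The condition on $D$ is stable under errors in the weights: if $p_i'\le c_1p_i$ for all $i$, the corresponding distances satisfy $D'\le3c_1^{3/2}D$ by Lemma A.1.

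## 5. Illustration with Equally Spaced Levels

Let $\mathcal T$ consist of $k$ equally spaced levels spanning $[1/4,3/4]$. Then $L\asymp\min(k,\sigma^{-2/3})$. The points $\tau_j$ form both a $w$-packing and a $w$-cover, so $K\asymp\min(k,1/w)$, which gives $K\asymp\min(k,1/\sigma)$. The table lists the order of $\varepsilon^2B$ from Theorem 4.1 when $\varepsilon\le v/16$.

| Levels | Surrogate-blind | One wave | Two or more waves |
|---|---|---|---|
| $k\le\sigma^{-2/3}$ | $\sigma^{2/3}$ | $k\sigma^{4/3}$ | $k^{1/3}\log(ek)\,\sigma^{4/3}$ |
| $\sigma^{-2/3}\le k\le\sigma^{-1}$ | $\sigma^{2/3}$ | $\sigma^{2/3}$ | $k^{1/3}\log(ek)\,\sigma^{4/3}$ |
| $k\ge\sigma^{-1}$, or the whole interval | $\sigma^{2/3}$ | $\sigma^{2/3}$ | $\sigma\log(1/\sigma)$ |

For the whole curve, a second wave divides the budget by a factor of order $\sigma^{-1/3}/\log(1/\sigma)$. The saving is largest at $k\asymp\sigma^{-2/3}$, where it has order $\sigma^{-4/9}/\log(1/\sigma)$.

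## 6. Discussion and Scope

The value of a surrogate for a quantile curve depends on whether validation can react to outcomes. One wave cannot tell where the surrogate is unreliable. One pilot supplies all the information that a sequential design can exploit, up to a constant factor in the worst case.

These are worst-case orders with unoptimized constants. The separations matter when the rank correlation is high, and we report no numerical experiments. The minimax upper bounds treat the transport weights as known, and Corollary 4.1 does not remove bias from estimating them. We have not determined the two-wave budget for general $\mathcal T$ when $\varepsilon$ is much larger than $v$. Data-driven simultaneous bands under the two-wave design are also left open.

## Appendix A. Proofs for Ranks and Maximal Inequalities

**Proof of Lemma 4.1.** Put $\xi=\psi_a\{\vartheta(T^a)\}$, and take norms under the target law. Then $\|\xi-\psi_a(Y^a)\|_2\le c_\psi s$. Both $F_a(T^a)$ and $\psi_a(Y^a)$ are uniform, and $\xi$ is comonotone with the former. The comonotone coupling minimizes mean-square distance, so $\|\xi-F_a(T^a)\|_2\le c_\psi s$. The triangle inequality gives the claim. ∎

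In the setting of Definition 4.2, put

$$d(t)=|\{u:u\le t<V(u)\}|,\qquad\kappa(u)=|\{u':u'\text{ is discordant with }u\}|.$$

Since $V$ preserves measure, $d(t)$ also equals $|\{u:V(u)\le t<u\}|$. For a closed interval $J$, let $\mathcal A(J)$ be the set of $u$ for which the closed segment between $u$ and $V(u)$ meets $J$.

**Lemma A.1 (Displacements and inversions).**

1. The function $d$ is 1-Lipschitz, $d(t)\le1-t$, and $\int_0^1d^2\le D^2$.
2. $|\mathcal A(J)|\le2|J|+2d(t)$ for every $t\in J\cap[0,1]$.
3. $D\le\|\kappa\|_2\le3D$.
4. If other weights satisfy $p_i'\le c_1p_i$ for all $i$, then $D'\le3c_1^{3/2}D$.

*Proof.* (1) We have $d(t)=t-|\{u\le t,V(u)\le t\}|$. Between $t$ and $t'>t$, the subtracted measure increases by an amount in $[0,2(t'-t)]$. This gives the Lipschitz property, and $d(1)=0$ gives $d(t)\le1-t$. On a subset of $(0,t]$ of measure $d(t)$, the integral of $t-u$ is at least $d(t)^2/2$. Hence

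$$\int_0^1d(t)^2dt\le2\iint(t-u)\mathbf 1\{u\le t<V(u)\}\,dt\,du=\int_0^1\{V(u)-u\}_+^2du\le D^2.$$

(2) If $u\in\mathcal A(J)$, then one of $u,V(u)$ lies in $J$, or they lie on opposite sides of $t$.

(3) The identity $V(u)-u=|\{u':V(u')<V(u)\}|-|\{u':u'<u\}|$ gives $|V(u)-u|\le\kappa(u)$. If $u'$ is discordant with $u$, then $V(u')$ lies between $u$ and $V(u)$, or $u'$ and $V(u')$ lie on opposite sides of $u$. So $\kappa(u)\le|V(u)-u|+2d(u)$, and part 1 applies.

(4) On the interval of unit $i$, $\kappa$ equals the total weight $\kappa_i$ of the units discordant with $i$. Discordance between units does not depend on the weights. Therefore $D'^2\le\sum p_i'\kappa_i'^2\le c_1^3\sum p_i\kappa_i^2\le9c_1^3D^2$. ∎

**Lemma A.2 (A cover adapted to the rank errors).** If $D\le2\sigma$, there are finitely many intervals $I_j$ and numbers $\ell_j\ge\sigma$ such that every interval $[\tau-\sigma/2,\tau+\sigma/2]$ with $\tau\in[0,1]$ lies in some $I_j$, and

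$$|\mathcal A(I_j)|\le8\ell_j,\qquad\sum_j\ell_j^3\le6\sigma^2 .$$

*Proof.* Start at $t_0=0$. While $t_j<1$, put $\ell_j=\max\{\sigma,d(t_j)/2\}$, $t_{j+1}=t_j+\ell_j$ and $I_j=[t_j-\sigma/2,t_{j+1}+\sigma/2]$. Then $|I_j|\le2\ell_j$, and Lemma A.1(2) gives the first bound.

At most $2/\sigma$ indices have $\ell_j=\sigma$, and they contribute at most $2\sigma^2$ to the sum. For every other index, $t_{j+1}\le1$ and $d\ge\ell_j$ on $[t_j,t_{j+1}]$, by Lemma A.1(1). These indices contribute at most $\int_0^1d^2\le4\sigma^2$. ∎

**Lemma A.3 (Weighted empirical distribution functions).** Let $(\xi_l,\zeta_l)_{l\le m}$ be independent copies of a real pair $(\xi,\zeta)$ with $E\xi^2\le s$. Put

$$\Omega=\sup_t\Big|\frac1m\sum_l\xi_l\mathbf 1(\zeta_l\le t)-E\,\xi\mathbf 1(\zeta\le t)\Big|.$$

Then $E\Omega^2\le8s/m$. If also $|\xi|\le b$, then $\|\Omega\|_p\le C(\sqrt{ps/m}+pb/m)$ for $p\ge2$.

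*Proof.* Symmetrize with independent signs $\epsilon_l$ (van der Vaart and Wellner, 1996, Lemma 2.3.1). Condition on the data and sort by $\zeta_l$. The symmetrized supremum is then bounded by a maximum of partial sums of independent symmetric variables. Lévy's inequality gives

$$E\Omega^p\le2^{p+1}E\Big|\frac1m\sum_l\epsilon_l\xi_l\Big|^p.$$

For $p=2$ this is the first claim. The second follows by integrating Bernstein's tail bound. ∎

## Appendix B. Proofs for the Sampling Designs

**Proof of Theorem 4.2.**

*Step 1: reduction.* Let $G_V(t)=m^{-1}\sum_l\mathbf 1\{V(u_l)\le t\}/\lambda(u_l)$, so that $G_Y=G_V\circ H$. Put $J_\tau=[\tau-\sigma/2,\tau+\sigma/2]\subset(0,1)$ and

$$Z=\sup_{\tau\in\mathcal T}\ \sup_{s,t\in J_\tau}|G_V(t)-G_T(s)-(t-s)|.$$

If $Z<\varepsilon$, then $G_V(\tau-\varepsilon)<G_T(\tau)<G_V(\tau+\varepsilon)$ for all $\tau\in\mathcal T$, and monotonicity gives (4). Likewise $G_T(t-\varepsilon)<G_V(t)<G_T(t+\varepsilon)$ whenever $\operatorname{dist}(t,\mathcal T)\le\sigma/4$, which gives (5). It therefore suffices to show that $P(Z\ge\varepsilon)\le\gamma$.

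For $E\subset(0,1]$, let $\Omega(E)$ be the sum of the two suprema in Lemma A.3 obtained from $\xi=\mathbf 1_E(u)/\lambda(u)$, with $\zeta=u$ and with $\zeta=V(u)$. The second moment of $\xi$ is $\int_E1/\lambda$. For $s,t\in J_\tau$, the function $\mathbf 1\{V(u)\le t\}-\mathbf 1(u\le s)$ integrates to $t-s$ and vanishes outside $\mathcal A(J_\tau)$. So the inner supremum in $Z$ is at most $\Omega(E)+\Omega(E')$ whenever $E$ and $E'$ are disjoint and cover $\mathcal A(J_\tau)$.

*Step 2: the one-wave and blind designs.* Write $\delta(u)=\operatorname{dist}(u,\mathcal T)$ and $f(r)=(1+r^2/h^2)^{-1}$. The one-wave density is $\lambda=f(\delta)/b$, where $b=\int_0^1f(\delta)$. A largest $h$-separated subset of $\mathcal T$ is an $h$-cover, so $|\{\delta\le r\}|\le2L(r+h)$. Hence

$$b=\int_0^\infty|\{\delta\le r\}|\,\{-f'(r)\}\,dr\le2Lh(1+\pi/2)\le6Lh.$$

With the intervals of Lemma A.2, define

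$$E_*=\{u:\delta(u)>h,\ |V(u)-u|\ge\delta(u)/2\},\qquad E_j=\mathcal A(I_j)\cap\{\delta\le h\}.$$

If $u\in\mathcal A(J_\tau)$ and $\delta(u)>h$, then $|V(u)-u|\ge\delta(u)-\sigma/2\ge\delta(u)/2$. Thus $Z\le\Omega(E_*)+\max_j\Omega(E_j)$.

On $E_*$ we have $1/\lambda\le2b\delta^2/h^2\le8b\{V(u)-u\}^2/h^2$. Hence $\int_{E_*}1/\lambda\le32bh$, and $\|\Omega(E_*)\|_2\le C\sqrt{bh/m}$.

On $E_j$ we have $1/\lambda\le2b$, so $\int_{E_j}1/\lambda\le16b\ell_j$. For $C_\gamma\ge6$, the assumed sample size gives $m\ge bh/\varepsilon^2$, so $b/m\le\sigma\le\ell_j$. Lemma A.3 then yields $\|\Omega(E_j)\|_6\le C\sqrt{b\ell_j/m}$. Summing sixth moments,

$$\Big\|\max_j\Omega(E_j)\Big\|_6\le C\sqrt{b/m}\,\Big(\sum_j\ell_j^3\Big)^{1/6}\le C\sqrt{bh/m}.$$

Therefore $EZ\le C\sqrt{bh/m}$, with $bh\le6L\sigma^{4/3}$. Markov's inequality proves the one-wave claim. For the blind design, use the same argument with $b=1$, $E_*=\varnothing$ and $E_j=\mathcal A(I_j)$.

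*Step 3: a good event for the pilot.* Put $\eta=v+\varepsilon$ and $\Gamma=m^{-1}\sum_l\widehat\kappa_l^2$. The assumed sample size gives $m\varepsilon\ge C_\gamma\log(eK)$, and in particular $m\ge1/\sigma$. Given $z_l$, the count $m\widehat\kappa_l$ is binomial with parameters $m-1$ and $\kappa(z_l)$. By Lemma A.1(3),

$$E\Gamma\le\|\kappa\|_2^2+\|\kappa\|_2/m\le42\sigma^2.$$

So $\Gamma\le126\sigma^2/\gamma$ except with probability at most $\gamma/3$.

Fix $j\le K$. Let $J_j=[\tau_j-2w,\tau_j+2w]$, with left endpoint $x$. For $r\in\{w,2w,4w,\dots\}$ define

$$Q_r=\{u\le x-r,\ V(u)\ge x\},\qquad Q_r'=\{u>x-r,\ V(u)<x\}.$$

Every point of $Q_r$ is discordant with every point of $Q_r'$. If $r\ge x$, then $Q_r$ is empty. If $r<x$, then $|Q_r'|\ge x-(x-r)=r$. Writing $\mathbb P_m$ for pilot frequencies, we require

$$\mathbb P_m(Q_r')\ge r/2\ \text{ if }r<x,\qquad\mathbb P_m(Q_r)\ge|Q_r|/4\ \text{ if }|Q_r|\ge\eta.\tag{6}$$

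By Chernoff's bound, a set of measure $\mu$ has frequency below $\mu/2$ with probability at most $e^{-m\mu/8}$. This controls the first requirement directly. For the second, group the nested sets $Q_r$ according to the range $[2^i\eta,2^{i+1}\eta)$ that contains their measure. Apply Chernoff's bound to the smallest set in each group.

We impose (6) for every $j$, together with its mirror image at the right endpoint of $J_j$. Since $w,\eta\ge\varepsilon$, the total failure probability is at most

$$4K\sum_{i\ge0}\exp(-2^im\varepsilon/8),$$

which is at most $\gamma/3$ for large $C_\gamma$. Call the pilot *good* if all these requirements and the bound on $\Gamma$ hold.

*Step 4: the variance after a good pilot.* We show that

$$\max_{j\le K}\int_{\mathcal A(J_j)}\frac{du}{\lambda(u)}\le\frac{C\eta}{\gamma}.\tag{7}$$

On $(0,1]\cap[\tau_j-3w,\tau_j+3w]$ we have $1/\lambda\le3|\mathcal C|\le18Kw$. This region contributes at most $108v$. The part of $\mathcal A(J_j)$ to its left lies in $Q_w$. Let $r_*$ be the first scale with $|Q_{r_*}|<\eta$. Since $\lambda\ge1/3$, the set $Q_{r_*}$ contributes at most $3\eta$.

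Now let $r<r_*$ and $u\in Q_r\setminus Q_{2r}$. Take any pilot point $z_l\in Q_r$, and let $r'\ge r$ be the largest scale with $z_l\in Q_{r'}$. By (6),

$$\widehat\kappa_l\ge\mathbb P_m(Q_{r'}')\ge r'/2.$$

Both $u$ and $z_l$ lie in $(x-2r',x)$, so $|u-z_l|\le2r'\le4\widehat\kappa_l$. Thus every pilot point in $Q_r$ contributes to $\chi(u)$, and

$$\chi(u)\ge\frac r2\,\mathbb P_m(Q_r)\ge\frac{r|Q_r|}{8}.$$

Because $\int_0^1\chi\le8\Gamma$, it follows that $\lambda(u)\ge r|Q_r|/(192\Gamma)$. Hence

$$\sum_{r<r_*}\int_{Q_r\setminus Q_{2r}}\frac{du}{\lambda(u)}\le\sum_r\frac{192\,\Gamma}{r}\le\frac{384\,\Gamma}{w}\le\frac{Cv}{\gamma}.$$

The part of $\mathcal A(J_j)$ to the right is handled symmetrically. This proves (7).

*Step 5: the second wave.* Each $J_\tau$ lies in some $J_j$, so $Z\le\max_{j\le K}\Omega\{\mathcal A(J_j)\}$. Condition on a good pilot. Apply Lemma A.3 with $b=3$ and $p=2\log(eK)$, and note that $K^{1/p}\le\sqrt e$. By (7),

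$$E(Z\mid\text{pilot})\le C\left\{\sqrt{\frac{\eta\log(eK)}{\gamma m}}+\frac{\log(eK)}m\right\}\le\frac{\gamma\varepsilon}3$$

for large $C_\gamma$. Markov's inequality and Step 3 give $P(Z\ge\varepsilon)\le\gamma$.

The middle term of (3) was used only for the contribution $108v$. If that term is replaced by 1, the same region contributes at most $9w$. When $\mathcal T$ is an interval, $|\mathcal T|\le2Kw$, so $9w\le18v/|\mathcal T|$. This proves the last assertion. ∎

## Appendix C. Proofs for the Lower Bounds

Take $X$ constant, $\omega=1$ and $e_a=1/2$. Let $T^a=S^a$ be uniform on $(0,1)$, and let $Y^0=S^0$. Fix a smooth odd function $\varphi$, compactly supported in $(-1/2,1/2)$, with $|\varphi|\le1$ and $\int_0^{1/2}\varphi\ge3/8$.

Let $r\in[\sigma,h]$, and let $x_1,\dots,x_k\in\mathcal T$ be pairwise at least $r$ apart. The windows $\mathcal B_j=(x_j-r/2,x_j+r/2)$ are disjoint subsets of $(0,1)$. Put $\theta=8\varepsilon/r\le1/2$. For $s\in\{-1,1\}^k$, define a law $P_s$ as follows. If $S^1\in\mathcal B_j$, then $Y^1$ has conditional density

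$$r^{-1}\big[1+s_j\theta\,\varphi\{(y-x_j)/r\}\big],\qquad y\in\mathcal B_j .$$

If $S^1$ lies in no window, then $Y^1=S^1$.

The marginal density of $Y^1$ is $1+\theta\sum_js_j\varphi\{(y-x_j)/r\}$ on $(0,1)$. It is smooth and lies in $[1/2,3/2]$, so $q_1$ is 2-Lipschitz. The function $\psi_1$ maps each window onto itself and is the identity elsewhere in $(0,1)$. Hence $|T^1-\psi_1(Y^1)|$ and $|T^1-Y^1|$ are at most $r$, and their second moments are at most $kr^3$. The first-phase data have the same law for all choices of windows and signs.

**Lemma C.1 (Cost of $k$ windows).** Suppose a sequential design and an estimator satisfy (2) under every $P_s$. Let $N_j$ count the validated treated units with $S\in\mathcal B_j$. Then

$$2^{-k}\sum_s\sum_{j=1}^kE_sN_j\ge\frac{kr^2\log(ek)}{1536\,\varepsilon^2}.$$

*Proof.* We have $s_j\{x_j-\psi_1(x_j)\}\ge3\theta r/8=3\varepsilon$. The density is at most $3/2$ and $q_0(x_j)=x_j$, so $s_j\Delta(x_j)\ge2\varepsilon$. The signs $\widehat s_j=\operatorname{sign}\widehat\Delta(x_j)$ therefore satisfy $P_s(\widehat s=s)\ge3/4$.

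Let $s^j$ be $s$ with coordinate $j$ flipped. For one outcome in $\mathcal B_j$, the Kullback–Leibler divergence between the two signs is at most the chi-square divergence, which is at most $8\theta^2$. Outcomes are independent given the first-phase data, and the selection rule is the same function of the past under both laws. By the chain rule, the laws of the observed data satisfy

$$\mathrm{KL}(P_s\,\|\,P_{s^j})\le8\theta^2E_sN_j.$$

Put $\alpha_{s,j}=P_{s^j}(\widehat s=s)$. Data processing for the event $\{\widehat s=s\}$ gives

$$\mathrm{KL}(P_s\,\|\,P_{s^j})\ge\tfrac34\log(1/\alpha_{s,j})-\log2.$$

Under any sign vector, the $k$ events that $\widehat s$ equals one of its neighbors are disjoint errors. Hence the average of $\alpha_{s,j}$ over $(s,j)$ is at most $1/(4k)$. Averaging the last two displays and using Jensen's inequality,

$$\frac{8\theta^2}{k2^k}\sum_s\sum_jE_sN_j\ge\tfrac34\log(4k)-\log2\ge\tfrac13\log(ek).$$

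Substituting $\theta=8\varepsilon/r$ completes the proof. ∎

**Proof of Theorem 4.3.** In each case below $kr^3=\sigma^2$, so the laws $P_s$ belong to the model.

For sequential designs, take $k=K$, $r=w$ and $x_j=\tau_j$. Apply Lemma C.1 with $\sum_jN_j\le B$.

For one-wave designs, consider $L$ disjoint windows of length $h$ centered in $\mathcal T$. The joint law of the first-phase data and the validated set does not depend on the outcome law. Some window therefore receives at most $B/L$ validations in expectation. Applying Lemma C.1 to that window alone gives $B/L\ge h^2/(1536\varepsilon^2)$.

For blind designs, take any one such window. The selection is independent of the surrogates, so $E_sN_1\le Bh$. Lemma C.1 gives $Bh\ge h^2/(1536\varepsilon^2)$. ∎

## Appendix D. Proofs for the Minimax Budgets and One-Step Estimation

**Proof of Theorem 4.1.** The lower bounds are Theorem 4.3. For the upper bounds, use the weights $p_i\propto W_{a,i}$ in arm $a$, discarding units with zero weight. Put $\widehat\Delta=\widehat q_1-\widehat q_0$, with an arbitrary output if an arm is empty.

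By (1), $E_1W_a=1$ and $E_1W_a^2\le\Lambda$. Lemma A.3 bounds by $8\Lambda/n$ the second moments of

$$\sup_y|\mathbb P_{n,1}W_a\mathbf 1(Y\le y)-\psi_a(y)|\quad\text{and}\quad\sup_t|\mathbb P_{n,1}W_a\mathbf 1(T\le t)-F_a(t)|.$$

Let $\xi=F_a(T)-\psi_a(Y)$. The variable $W_a\xi^2$ has mean at most $\sigma^2$ and variance at most $\Lambda\sigma^2$. For large $C_0$, Chebyshev's inequality gives an event of probability at least $7/8$ on which, in both arms, both suprema are at most $\varepsilon/16$ and $\mathbb P_{n,1}W_a\xi^2\le3\sigma^2/2$.

On this event $|\mathbb P_{n,1}W_a-1|\le\varepsilon/16$. The normalized weighted distribution functions of $Y$ and $T$ are therefore uniformly within $\varepsilon/8$ of $\psi_a$ and $F_a$, and $\sum_ip_i\xi_i^2\le3\sigma^2$. For $u$ in the first interval of unit $i$, continuity of $F_a$ and $\psi_a$ gives

$$|u-F_a(T_i)|\le\varepsilon/8,\qquad|V(u)-\psi_a(Y_i)|\le\varepsilon/8.\tag{8}$$

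Hence $D\le\sqrt3\,\sigma+\varepsilon/4\le2\sigma$.

Condition on the source units, and apply Theorem 4.2 in each arm with accuracy $\varepsilon/8$ and $\gamma=1/16$. Since $q_a(t-\varepsilon/8)\le H^{-1}(t)\le q_a(t+\varepsilon/8)$, with total probability at least $3/4$ we have

$$q_a(\tau-\varepsilon/4)\le\widehat q_a(\tau)\le q_a(\tau+\varepsilon/4)\qquad(\tau\in\mathcal T,\ a=0,1).$$

By Assumption 4.2, the error in each arm is at most $\varepsilon/2$. At most $4m$ outcomes are validated in total. The design with $\lambda\equiv1$ is surrogate-blind because the weights depend only on covariates and treatments. ∎

**Proof of Proposition 4.1.** The lower bound is Lemma C.1 with $r=\sigma$ and $k=N$.

For the upper bound, work on the event of the preceding proof. By (8), $|V(u)-u|\le2\sigma$ for all $u$. Let $x_1,\dots,x_N$ be a largest $\sigma$-separated subset of $\mathcal T$. Each $\mathcal A(J_\tau)$ then lies in some $E_j=(0,1]\cap[x_j-4\sigma,x_j+4\sigma]$.

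Take $\lambda$ to be the equal mixture of the uniform densities on $(0,1]$ and on $\bigcup_jE_j$. On $E_j$ we have $1/\lambda\le16N\sigma$, so $\int_{E_j}1/\lambda\le128N\sigma^2$. Lemma A.3 with $p=2\log(eN)$ gives

$$EZ\le C\left\{\sqrt{N\sigma^2\log(eN)/m}+N\sigma\log(eN)/m\right\}.$$

Since $\varepsilon\le\sigma$, this is at most $\varepsilon/128$ once $m\ge CN\sigma^2\log(eN)/\varepsilon^2$. Then $Z<\varepsilon/8$ with probability at least $15/16$. Conclude by Step 1 of Appendix B and the preceding proof. ∎

**Proof of Corollary 4.1.** Because $v\le\sigma$ and $nv^2\to\infty$, any $\varepsilon=O(n^{-1/2})$ is eventually below both $v$ and $\sigma/16$. Part 1 then follows from Theorem 4.3.

For part 2, choose $\varepsilon_n=o(n^{-1/2})$ with $m\varepsilon_n^2/\beta\to\infty$. For each fixed $\gamma$ and all large $n$, Theorem 4.2 applies conditionally on the data and the nuisance fits whenever $D\le2\sigma$. So (5) holds with accuracy $\varepsilon_n$ and probability tending to one. The claim follows from $\widetilde\psi-\widehat\psi^{\rm full}=(\mathbb P_{n,1}\widehat W)(\widehat H-H)$. ∎
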